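# A Short Proof of the Regret Bound of UniRank

Claude

*Autonomous unpublished manuscript*

## Abstract

UniRank (Gauthier, Gaudel and Fromont, 2022) learns from clicks to rank $K$ items among $L$, with regret $O(L/\Delta\,\log T)$ after $T$ recommendations. We give a short, self-contained proof of this theorem. One likelihood-ratio calculation produces an integrable random variable that controls every deviation the analysis needs, and the rest is counting. The proof halves the leading constant, and it bounds the expected number of iterations with a wrong leader by $O(1)$ instead of $O(\log\log T)$. It also covers ties outside the top $K$, which the original statement allows but the original proof does not treat. The only exception is when two tied items can be displayed with almost surely identical clicks, and there we show that the original statement can fail.

## 1. Introduction

In online learning to rank, a system repeatedly displays $K$ items out of $L$ and observes which ones are clicked. UniRank keeps a *leader*, an ordered partition of the items built from pairwise click statistics, and explores only the neighbors of that partition. The main result of Gauthier et al. (2022), their Theorem 5.1, has three parts. It bounds the exploration under the optimal leader, the time spent under other leaders, and the resulting regret.

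The second part is the hard one. Its original proof rests on five concentration lemmas, one of which uses peeling. It then treats each wrong leader separately, splits the iterations into several families, and charges some iterations to earlier ones through a pigeonhole argument.

Our contribution is a proof of all three parts, for the same algorithm, that needs none of these steps. It starts from the following observation. UniRank only computes the index of a pair whose empirical mean is negative. Such an index can exceed a fixed positive level only if the pair has few observations, *whatever its true mean is*. After a burn-in of finite expected length, every iteration with a wrong leader therefore compares a pair with few observations. Here "few" means logarithmic in the total number $B$ of wrong-leader iterations. This gives $\mathbb E B\le C+C'\log(3+\mathbb E B)$, so $\mathbb E B$ is bounded.

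**Table 1.** The two analyses of UniRank. The gaps are defined in Theorem 5.1.

| | Gauthier et al. (2022) | This paper |
|---|---|---|
| Concentration lemmas | five (E.2–E.6) | one (C.2) |
| Coefficient of $\Delta_k\log T/(\tilde\delta_k^*\tilde\Delta_k^2)$ in the regret | $8$ | $4$ |
| Expected iterations with a wrong leader | $O(\log\log T)$ | $O(1)$ |
| Ties outside the top $K$ | stated, not treated | proved if non-degenerate, can fail otherwise |

Section 2 discusses earlier work. Sections 3 and 4 recall the setting and the algorithm, and Section 5 states the results. Complete proofs follow in the appendix. They use only the inequalities of Pinsker, Jensen and Ville.

## 2. Related Work

The closest work is the original analysis of UniRank, and we know of no other proof of its theorem. That analysis adapts the one of OSUB (Combes and Proutière, 2014). The same architecture was used recently for matroid bandits by Delage and Gaudel (2025), again with $O(\log\log T)$ wrong-leader iterations. Trinh et al. (2020) obtain $O(1)$ for a different algorithm, unimodal Thompson sampling with forced plays of the leader. Saber et al. (2021) analyze a unimodal algorithm with a different index.

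We keep three elementary steps from Gauthier et al. (2022) and prove them again. The first is the split of the regret according to the leader. The second is pseudo-unimodality, of which our Lemma 5.2 is an empirical form. The third is the swapping argument of Lemma C.1, which already appears in the analysis of TopRank (Lattimore et al., 2018).

Our other ingredients also have precedents. Lattimore and Szepesvári (2020, Chapter 10) analyze KL-UCB through an integrable random time after which the best arm's index stays above a slightly lowered mean. Expected exponentials of empirical divergences appear in the analysis of IMED (Honda and Takemura, 2015). Lemma C.2 combines these ideas with the method of types (Cover and Thomas, 2006, Chapter 11), for observations that are not identically distributed. Relating a wrong leader to under-sampled arms is a known technique in best-arm identification; see Poiani et al. (2024, Appendix G). What we add is the observation on negative means and the single self-bounding inequality to which it leads.

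## 3. Learning to Rank in a Semi-Bandit Setting

Let $L\ge2$, $1\le K\le L$ and $[n]=\{1,\dots,n\}$. A *recommendation* $\mathbf a=(a_1,\dots,a_K)$ lists $K$ distinct items of $[L]$. At iteration $t$ the learner displays $\mathbf a(t)$ and observes clicks $c_i(t)\in\{0,1\}$, with $c_i(t)=0$ if $i$ is not displayed.

Given the past and $\mathbf a(t)=\mathbf a$, the click vector follows a law $\mathbb P_{\mathbf a}$ that depends only on $\mathbf a$. Under this law, position $k$ is clicked with probability $\rho(\mathbf a,k)\in(0,1]$. With $\mu_{\mathbf a}=\sum_k\rho(\mathbf a,k)$ and $\mu^*=\max_{\mathbf a}\mu_{\mathbf a}$, the regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(\mu^*-\mu_{\mathbf a(t)}\big).$$

### 3.1. Modeling Assumptions

Each item $i$ has an attractiveness $g(i)\in\mathbb R$. We write $i\succ j$ if $g(i)>g(j)$, and call two distinct items *tied* if $g(i)=g(j)$. The first three assumptions are those of Gauthier et al. (2022), with their numbering and their labeling of the items.

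**Assumption 3.1\* (Strict total order on the top $K$).** $1\succ2\succ\dots\succ K$, and $K\succ j$ for all $j>K$.

**Assumption 3.2 (Optimal reward).** The recommendation $\mathbf a^*=(1,\dots,K)$ satisfies $\mu_{\mathbf a^*}=\mu^*$.

**Definition 3.1 (Click differences).** Let $(i,j)\circ\mathbf a$ be $\mathbf a$ with the labels $i$ and $j$ exchanged. Under the mixture $\frac12\mathbb P_{\mathbf a}+\frac12\mathbb P_{(i,j)\circ\mathbf a}$, put
$$\tilde\delta_{i,j}(\mathbf a)=\mathbb P[c_i\ne c_j],\qquad \tilde\Delta_{i,j}(\mathbf a)=\mathbb E[c_i-c_j\mid c_i\ne c_j].$$

**Assumption 3.3 (Order identifiability).** If $i\succ j$ and $\mathbf a$ displays $i$ or $j$, then $\tilde\delta_{i,j}(\mathbf a)>0$ and $\tilde\Delta_{i,j}(\mathbf a)>0$.

For $i\succ j$, let $\tilde\Delta_{i,j}\in(0,1]$ be the minimum of $\tilde\Delta_{i,j}(\mathbf a)$ over these recommendations.

These assumptions allow ties outside $[K]$. The original proof excludes them: in its Lemma F.2, a pair for which $j\succ i$ fails is taken to satisfy $i\succ j$. We need only the following weaker condition, and Proposition 5.3 shows that it cannot be dropped.

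**Assumption 3.4 (Non-degenerate ties).** If $\mathbf a$ displays two tied items $i$ and $j$, then $\mathbb P_{\mathbf a}[c_i\ne c_j]>0$.

**Lemma 3.1.** Assumption 3.4 follows from Assumptions 3.1\* and 3.3 if there are no ties, or if the clicks are pairwise non-positively correlated under every $\mathbb P_{\mathbf a}$. The latter case includes independent clicks, as in the position-based model, and mutually exclusive clicks, as in the cascade model.

## 4. UniRank Algorithm

UniRank handles ordered partitions $\mathbf P=(P_1,\dots,P_d)$ of $[L]$ such that
$$|P_1|+\dots+|P_{d-2}|<K\le|P_1|+\dots+|P_{d-1}|.$$
The blocks $P_1,\dots,P_{d-1}$ are non-empty, and we call them *active*. The last block may be empty. We say that $\mathbf P$ *compares* two items if they lie in the same active block.

The set $\mathcal A(\mathbf P)$ consists of the recommendations obtained by ordering each block arbitrarily, concatenating the blocks, and keeping the first $K$ items. Every item of an active block is displayed by some such recommendation. The items of the last block never are.

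**Algorithm 1 (UniRank).** At each iteration $t=1,2,\dots$:

1. Compute the leader $\tilde{\mathbf P}(t)$.
2. Among the leader and its neighbors, choose a partition $\mathbf P(t)$ of largest index, breaking ties arbitrarily.
3. Draw $\mathbf a(t)$ uniformly from $\mathcal A(\mathbf P(t))$ and observe the clicks.

**Statistics.** Let $X_{i,j}(t)=c_i(t)-c_j(t)$ if $\mathbf P(t)$ compares $i$ and $j$, and $X_{i,j}(t)=0$ otherwise. With $0/0=0$, set
$$N_{i,j}(t)=\sum_{s<t}|X_{i,j}(s)|,\qquad \hat s_{i,j}(t)=\frac{\sum_{s<t}X_{i,j}(s)}{N_{i,j}(t)}=-\hat s_{j,i}(t).$$

**Leader elicitation.** The next block of $\tilde{\mathbf P}(t)$ is the smallest non-empty set $S$ of remaining items such that $\hat s_{i,j}(t)>0$ for all $i\in S$ and all remaining $j\notin S$. Once at least $K$ items are placed, the others form the last block. Two properties follow at once.

- **(L1)** If the block of $i$ comes after the block of $j$, then $\hat s_{i,j}(t)<0$.
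- **(L2)** If $i$ lies in an active block other than $\{i\}$, then $\hat s_{i,j}(t)\le0$ for some $j\ne i$ in that block. Otherwise $\{i\}$ would have been a smaller choice of $S$.

**Optimistic partition elicitation.** A *neighbor* of the leader is obtained by merging two consecutive active blocks, or by moving one item of the last block into the preceding block. The leader has index $0$. The index of a neighbor is the maximum of $\bar s_{i,j}(t)$ over the pairs that it newly compares, where $i$ comes from the later block and $j$ from the earlier one.

To define $\bar s_{i,j}(t)$, let $\tau(t)$ be the number of iterations $s<t$ with $\tilde{\mathbf P}(s)=\tilde{\mathbf P}(t)$. Let $h(x)=\log x+3\log\log x$. On $[3,\infty)$ this function is increasing, concave, and at least $\log x$. Let
$$\mathrm{kl}(x,y)=\frac{1+x}2\log\frac{1+x}{1+y}+\frac{1-x}2\log\frac{1-x}{1-y}$$
be the Kullback–Leibler divergence between the laws on $\{-1,1\}$ with means $x$ and $y$. For $\tau(t)\ge3$,
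$$\bar s_{i,j}(t)=\sup\big\{y\in[\hat s_{i,j}(t),1]:\ N_{i,j}(t)\,\mathrm{kl}(\hat s_{i,j}(t),y)\le h(\tau(t))\big\}.$$
By (L1), this quantity is only evaluated when $\hat s_{i,j}(t)<0$, and hence $N_{i,j}(t)\ge1$. Pinsker's inequality, $\mathrm{kl}(x,y)\ge(x-y)^2/2$, gives
$$\bar s_{i,j}(t)\le\hat s_{i,j}(t)+\sqrt{2h(\tau(t))/N_{i,j}(t)}.\tag{1}$$

**Remark 4.1 (Small counts).** Gauthier et al. set $\bar s_{i,j}(t)=-1$ when $\tau(t)=0$. We use the same value for $\tau(t)\in\{1,2\}$, where the supremum is over an empty set. The proof of Theorem 5.1 does not depend on these conventions.

## 5. Theoretical Analysis

The proof has one concentration step. Lemma C.2 gives an integrable $Z$ such that, once $\tau(t)\ge Z$, the index of every wrongly ordered pair is above a fixed positive level. Both counts in the theorem then reduce to counting comparisons of pairs for which $N_{i,j}(t)$ is small.

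Write $\mathbf P^*=(\{1\},\dots,\{K\},[L]\setminus[K])$. For $k\in\{2,\dots,L\}$ let $\ell=\min(k-1,K)$, and let $\mathbf P^k$ be the unique neighbor of $\mathbf P^*$ that has $\{\ell,k\}$ as a block. These are all the neighbors of $\mathbf P^*$, and $\mathcal A(\mathbf P^k)=\{\mathbf a^*,(\ell,k)\circ\mathbf a^*\}$. As in the original theorem, the lower-order terms below have constants that depend on the instance but not on $T$.

**Theorem 5.1 (Regret of UniRank).** Define
$$\tilde\delta_k^*=\tilde\delta_{\ell,k}(\mathbf a^*),\qquad\tilde\Delta_k=\tilde\Delta_{\ell,k},\qquad\Delta_k=\mu_{\mathbf a^*}-\mu_{(\ell,k)\circ\mathbf a^*},\qquad\Delta=\min_{2\le k\le L}\frac{\tilde\delta^*_k\tilde\Delta_k^2}{\Delta_k}.$$
Under Assumptions 3.1\*, 3.2 and 3.3, for every $k\in\{2,\dots,L\}$,
$$\mathbb E\sum_{t=1}^T\mathbf 1\{\tilde{\mathbf P}(t)=\mathbf P^*,\ \mathbf P(t)=\mathbf P^k\}\le\frac{8}{\tilde\delta_k^*\tilde\Delta_k^2}\log T+O(\log\log T).\tag{2}$$
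If any ties are non-degenerate (Assumption 3.4), then also
$$\mathbb E\sum_{t=1}^T\mathbf 1\{\tilde{\mathbf P}(t)\ne\mathbf P^*\}=O(1),\tag{3}$$
$$R(T)\le\sum_{k=2}^L\frac{4\Delta_k}{\tilde\delta_k^*\tilde\Delta_k^2}\log T+O(\log\log T)\le\frac{4L}{\Delta}\log T+O(\log\log T).\tag{4}$$

The gaps are the same as in Gauthier et al. (2022). Their statement has $16$ in (2), $O(\log\log T)$ in (3), and $8$ in (4).

The proof of (3) uses one structural fact: a wrong leader always contains a local error.

**Lemma 5.2 (Empirical pseudo-unimodality).** Under Assumption 3.1\*, if $\tilde{\mathbf P}(t)\ne\mathbf P^*$, there are items $i\succ j$ with $\hat s_{i,j}(t)\le0$ such that

- either $\tilde{\mathbf P}(t)$ compares $i$ and $j$,
- or the block of $i$ immediately follows the block of $j$ in $\tilde{\mathbf P}(t)$.

### 5.1. Discussion

**Remark 5.1 (Leading constant).** In Lemma C.2, the fractions $1/2$ and $3/4$ can be replaced by any $0<\alpha<\beta<1$, taking $\gamma=(\beta-\alpha)(1-\beta)D^2$ in its proof. The factor $8$ in (2) then becomes $2/\alpha^2$. Letting $\alpha\to1$ gives
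$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{k=2}^L\frac{\Delta_k}{\tilde\delta_k^*\tilde\Delta_k^2}.$$

**Remark 5.2 (Lower-order terms).** The constant in (3) involves the number of possible leaders. So does the coefficient of $\log\log T$ in the original proof.

If two tied items are always clicked together, UniRank may try forever to separate them and learn nothing. This is why the theorem needs a condition on ties.

**Proposition 5.3 (Degenerate ties).** There is an instance with $L=4$ and $K=2$ that satisfies Assumptions 3.1\*, 3.2 and 3.3, and on which both $R(T)$ and the left side of (3) grow linearly in $T$.

## 6. Conclusion

The regret bound of UniRank follows from one integrable random variable and a count of informative comparisons. The argument relies on two features of the algorithm: indices are computed only for pairs with a negative empirical mean, and their confidence level depends on the count of the current leader. Together they make the number of wrong-leader iterations bound itself.

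## A. Organisation of the Appendix

Appendix B fixes the notation. Appendices C and D contain the whole proof of Theorem 5.1. Appendix E proves the two side results on ties.

## B. Notations

UniRank does not use $T$, so we let it run forever. Let $\mathcal F_t$ be generated by everything up to and including the choice of $\mathbf P(t)$, before $\mathbf a(t)$ is drawn. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We take $T\ge3$ throughout.

Ville's inequality states that a non-negative supermartingale $(M_t)$ with $M_1=1$ satisfies $\mathbb P[\exists t:M_t\ge m]\le1/m$ for every $m>0$.

## C. Technical Lemmas Required by the Proof of Theorem 5.1

### C.1. Proof of Lemma 5.2

Let $i\le K$ be the first index such that the $i$-th block of the leader is not $\{i\}$. It exists because the leader is not $\mathbf P^*$. That block is active, since only $i-1<K$ items precede it.

Item $i$ lies in some block $c\ge i$, and it is more attractive than every other item of the blocks $i,i+1,\dots$ If $c=i$, take the item $j$ given by (L2). If $c>i$, take any $j$ in block $c-1$ and apply (L1). ∎

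### C.2. Outcome of One Comparison

**Lemma C.1 (Swapping).**

(a) If $i\succ j$, then $\mathbb E_tX_{i,j}(t)\ge\tilde\Delta_{i,j}\,\mathbb E_t|X_{i,j}(t)|$.

(b) Under Assumption 3.4, there is a constant $\delta>0$ such that $\mathbb E_t|X_{i,j}(t)|\ge\delta$ whenever $\mathbf P(t)$ compares two distinct items $i$ and $j$.

*Proof.* If $\mathbf P(t)$ does not compare $i$ and $j$, both sides of (a) vanish. Otherwise $\mathcal A(\mathbf P(t))$ is invariant under exchanging $i$ and $j$. Applying this exchange with probability $1/2$ therefore leaves the law of $\mathbf a(t)$ unchanged, and
$$\mathbb E_t|X_{i,j}(t)|=\operatorname{avg}_{\mathbf a}\tilde\delta_{i,j}(\mathbf a),\qquad\mathbb E_tX_{i,j}(t)=\operatorname{avg}_{\mathbf a}\tilde\delta_{i,j}(\mathbf a)\tilde\Delta_{i,j}(\mathbf a).$$
The averages run over $\mathcal A(\mathbf P(t))$, and recommendations that display neither item contribute $0$. This proves (a).

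Some $\mathbf a$ in the average displays $i$. For that $\mathbf a$ we have $\tilde\delta_{i,j}(\mathbf a)>0$, by $\rho>0$ if $j$ is not displayed, and by Assumption 3.3 or 3.4 if it is. There are finitely many partitions and pairs, so (b) follows. ∎

### C.3. One Integrable Variable Controls the Deviations

**Lemma C.2 (Deviations).** There is a random variable $Z\ge3$ with $\mathbb EZ<\infty$ such that, for all $t$ and all $i\succ j$,
$$\hat s_{i,j}(t)\le\tfrac12\tilde\Delta_{i,j}\quad\Longrightarrow\quad N_{i,j}(t)\,\mathrm{kl}\big(\hat s_{i,j}(t),\tfrac34\tilde\Delta_{i,j}\big)\le\log Z.$$

*Proof.* Fix $i\succ j$ and drop these subscripts. Put $D=\tilde\Delta_{i,j}$, $u=3D/4$ and $\gamma=D^2/16$. For $x\in[-1,D/2]$, consider
$$M_t=\prod_{s<t}\frac{1+xX(s)}{1+uX(s)}\,(1-\gamma)^{-|X(s)|}.$$
A factor equals $1$ when $X(s)=0$. For $X=\pm1$ we have
$$\frac{1+xX}{1+uX}=1-\frac{(u-x)(X-u)}{1-u^2}.$$
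Given $\mathcal F_s$ and $X(s)\ne0$, the mean of $X(s)$ is at least $D$ by Lemma C.1(a). The conditional mean of this ratio is then at most $1-(D/4)^2=1-\gamma$. Hence $(M_t)$ is a non-negative supermartingale with $M_1=1$.

Let $E_{n,x}$ be the event that $(N(t),\hat s(t))=(n,x)$ for some $t$. At such a time, the past values of $X$ include $n(1+x)/2$ equal to $1$ and $n(1-x)/2$ equal to $-1$. Thus $M_t=e^{n\,\mathrm{kl}(x,u)}(1-\gamma)^{-n}$, and Ville's inequality gives
$$\mathbb P[E_{n,x}]\,e^{n\,\mathrm{kl}(x,u)}\le(1-\gamma)^n.$$
Now define
$$Z_{i,j}=\sum_{n\ge0}\ \sum_{x\le D/2}\mathbf 1_{E_{n,x}}\,e^{n\,\mathrm{kl}(x,u)},$$
where $x$ ranges over the values that $\hat s$ can take when $N=n$. There are at most $n+1$ such values, so
$$\mathbb EZ_{i,j}\le\sum_{n\ge0}(n+1)(1-\gamma)^n=\gamma^{-2}.$$
Whenever $\hat s(t)\le D/2$, the number $e^{N(t)\,\mathrm{kl}(\hat s(t),u)}$ is one of the terms of $Z_{i,j}$. Take $Z=3+\sum_{i\succ j}Z_{i,j}$. ∎

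### C.4. Counting the Comparisons of a Rarely Observed Pair

**Lemma C.3 (Counting).** Fix items $i\ne j$, a constant $p>0$ and any random variable $Y\ge0$. For $t\le T$, let $A_t\in\mathcal F_t$ be an event on which $\mathbb E_t|X_{i,j}(t)|\ge p$ and $N_{i,j}(t)\le Y$. Then
$$\mathbb E\sum_{t\le T}\mathbf 1_{A_t}\le\frac{1+\mathbb EY}{p}.$$

*Proof.* Each non-zero $X_{i,j}(t)$ increases $N_{i,j}$ by one, so $\sum_{t\le T}\mathbf 1_{A_t}|X_{i,j}(t)|\le1+Y$ on every trajectory. Since $A_t\in\mathcal F_t$, the left side has expectation at least $p\,\mathbb E\sum_{t\le T}\mathbf 1_{A_t}$. ∎

Note that $Y$ may depend on the whole trajectory.

## D. Proof of Theorem 5.1

### D.1. Explorations when the Leader is the Optimal Partition

Fix $k$ and let
$$A_t=\{\tilde{\mathbf P}(t)=\mathbf P^*,\ \mathbf P(t)=\mathbf P^k,\ \tau(t)\ge3\}.$$
The last condition discards at most three of the iterations counted in (2). On $A_t$ we have $\mathbb E_t|X_{\ell,k}(t)|=\tilde\delta_k^*$. We also have $\bar s_{k,\ell}(t)\ge0$, because $\mathbf P^k$ was preferred to the leader. There are two cases.

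- If $\hat s_{\ell,k}(t)>\tilde\Delta_k/2$, then (1) applied to $\bar s_{k,\ell}(t)$ gives $N_{\ell,k}(t)\le8h(T)/\tilde\Delta_k^2$.
- Otherwise, Lemma C.2 and Pinsker's inequality give $N_{\ell,k}(t)\le32\log Z/\tilde\Delta_k^2$.

By Lemma C.3, the left side of (2) is at most
$$3+\frac1{\tilde\delta_k^*}\left(1+\frac{8h(T)+32\,\mathbb E\log Z}{\tilde\Delta_k^2}\right).$$
Since $\mathbb E\log Z<\infty$, this proves (2). ∎

### D.2. Iterations at which the Leader is not the Optimal Partition

Let $B=\sum_{t\le T}\mathbf 1\{\tilde{\mathbf P}(t)\ne\mathbf P^*\}$ and $\eta=\frac34\min_{i\succ j}\tilde\Delta_{i,j}>0$.

**Lemma D.1 (A wrong leader compares a rarely observed pair).** If $\tilde{\mathbf P}(t)\ne\mathbf P^*$ and $\tau(t)\ge Z$, then $\mathbf P(t)$ compares two distinct items $i,j$ with
$$N_{i,j}(t)\le2h(\tau(t))/\eta^2.\tag{5}$$

*Proof.* Take $i\succ j$ from Lemma 5.2. Since $\hat s_{i,j}(t)\le0$, Lemma C.2 gives
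$$N_{i,j}(t)\,\mathrm{kl}\big(\hat s_{i,j}(t),\tfrac34\tilde\Delta_{i,j}\big)\le\log Z\le h(\tau(t)).\tag{6}$$

If the leader compares $i$ and $j$, so does each of its neighbors, and hence so does $\mathbf P(t)$. The divergence in (6) is at least $\eta^2/2$ by Pinsker's inequality, which gives (5).

Otherwise the block of $i$ immediately follows that of $j$, so some neighbor has index at least $\bar s_{i,j}(t)$. By (6), $\bar s_{i,j}(t)\ge\eta$. Therefore $\mathbf P(t)$ is a neighbor of index at least $\eta$, and it newly compares a pair $(i',j')$ with $\bar s_{i',j'}(t)\ge\eta$. By (L1), $\hat s_{i',j'}(t)<0$. Inequality (1) now gives (5) for this pair. ∎

*Proof of (3).* Let $m$ be the number of possible leaders. Each leader goes through each value of $\tau$ at most once, so at most $m(Z+1)$ iterations have $\tau(t)<Z$. By Lemma D.1, at every other iteration counted in $B$, one of the events
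$$A_t^{i,j}=\{\tilde{\mathbf P}(t)\ne\mathbf P^*,\ \tau(t)\ge3,\ \mathbf P(t)\text{ compares }i\text{ and }j,\ \text{(5) holds}\},\qquad i\ne j,$$
occurs. These events do not involve $Z$, and they belong to $\mathcal F_t$.

On $A_t^{i,j}$ with $t\le T$, the leader is wrong, so $\tau(t)\le B$. We can thus apply Lemma C.3 to each pair, with $p=\delta$ from Lemma C.1(b) and $Y=2h(B+3)/\eta^2$. Summing over the pairs and using Jensen's inequality for the concave function $h$, we get
$$\mathbb EB\le m(\mathbb EZ+1)+\frac{L^2}{\delta}\left(1+\frac{2}{\eta^2}\,h(\mathbb EB+3)\right).$$
Here $\mathbb EB\le T$ is finite, no coefficient depends on $T$, and $h(x)=o(x)$. Hence $\mathbb EB$ is bounded uniformly in $T$. ∎

### D.3. Final Step of the Proof

An iteration with a wrong leader costs at most $K$. Under the leader $\mathbf P^*$, UniRank plays either $\mathbf P^*$ or some $\mathbf P^k$. By Assumption 3.2, the first choice costs $0$ and the second costs $\Delta_k/2$ in conditional expectation. Therefore
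$$R(T)\le K\,\mathbb EB+\sum_{k=2}^L\frac{\Delta_k}2\,\mathbb E\sum_{t=1}^T\mathbf 1\{\tilde{\mathbf P}(t)=\mathbf P^*,\ \mathbf P(t)=\mathbf P^k\}.$$
Inserting (2) and (3) gives (4). ∎

## E. Tied Items

### E.1. Proof of Lemma 3.1

Without ties there is nothing to prove. Suppose that $\mathbf a$ displays tied items $i$ and $j$ at positions $k$ and $k'$. Both lie outside $[K]$, so some item $r\in[K]$ is not displayed. Assumption 3.3 for $r\succ i$ gives
$$0<\tilde\delta_{r,i}(\mathbf a)\tilde\Delta_{r,i}(\mathbf a)=\tfrac12\big(\rho((r,i)\circ\mathbf a,k)-\rho(\mathbf a,k)\big),$$
so $\rho(\mathbf a,k)<1$. Non-positive correlation then yields
$$\mathbb P_{\mathbf a}[c_i=0,\ c_j=1]\ge(1-\rho(\mathbf a,k))\,\rho(\mathbf a,k')>0.\qquad∎$$

### E.2. Proof of Proposition 5.3

Let $(g(1),\dots,g(4))=(\frac34,\frac12,\frac14,\frac14)$ and $\rho(\mathbf a,k)=g(a_k)$. Let the two clicks be independent, except that $c_3=c_4$ when items $3$ and $4$ are displayed together. Assumptions 3.1\* and 3.2 are clear. Assumption 3.3 holds because, under the mixture of Definition 3.1, $\mathbb E[c_i-c_j]$ equals $g(i)-g(j)$ if both items are displayed, and half of that if only one is.

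The following start has positive probability.

1. At $t=1$ the leader is $([4],\varnothing)$, which has no neighbor. The list $(3,1)$ is displayed and only item $3$ is clicked.
2. At $t=2$ the leader is $(\{3\},\{1,2,4\},\varnothing)$, and it is played because $\tau(2)=0$. The list $(3,4)$ is displayed and both items are clicked.

The leader is now $\mathbf Q=(\{3\},\{4\},\{1,2\})$. Its neighbors are $\mathbf Q_0$, which merges $\{3\}$ and $\{4\}$, and $\mathbf Q_j$ for $j=1,2$, which adds $j$ to $\{4\}$. Their indices are $\bar s_{4,3}$, $\bar s_{1,4}$ and $\bar s_{2,4}$, and each of these three pairs has $\hat s=-1$ and $N=1$.

While $\tau<3$ the leader is played. For $\tau\ge3$, a pair with $\hat s=-1$ has index $1-2e^{-h(\tau)/N}$, which is strictly decreasing in $N$.

Playing $\mathbf Q$ or $\mathbf Q_0$ changes no pairwise statistic. At the first play of $\mathbf Q_j$, for $j\in\{1,2\}$, item $4$ is displayed and clicked with conditional probability $1/8$. In that case $\hat s_{j,4}$ stays at $-1$ and $N_{j,4}$ becomes $2$. From then on $\mathbf Q_j$ has a smaller index than $\mathbf Q_0$, and it is not played again under this leader.

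So, given the start above, the leader remains $\mathbf Q$ forever with probability at least $1/64$. On that event item $3$ is always displayed, and every iteration costs at least $1/4$. ∎
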